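\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}

\begin{document}
\begin{frontmatter}

\title{Coupled Descent Pins the Bandwidth of Normalized Fourier-Enhanced PINNs: An Exponential Separation from Decoupled Training on Periodic Elliptic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The poor accuracy of physics-informed neural networks (PINNs) on multi-scale problems has been attributed to the coupling between learning a representation and fitting its output coefficients. We prove a version of this claim for networks with Gaussian Fourier features on the last hidden layer and a trainable bandwidth. The hidden layers are analytic, and their $d$ weights may move in any compact set on which the latent map is an embedding. First, suppose that the latent vector is normalized and the coefficients start at zero. Then gradient descent and warm-started Levenberg--Marquardt training, under a sufficient decrease condition, keep the bandwidth $O(\log^{d+5}T)$ up to training time $T$, whatever optimizer updates the representation. This holds for every scalar linear PDE and collocation set, and for nonlinear PDEs under a local convexity condition, with at least $T^C$ features. Second, consider monotone semilinear elliptic equations with polynomial nonlinearity on a torus of dimension at most three. If the coefficients are damped toward zero instead of toward their previous value, the bandwidth gradient points toward the highest frequency of any source without spectral gaps. For such sources with unbounded spectrum and some Sobolev regularity, in the limit of infinitely many features, the error after $k$ iterations is $O(k^{-c})$ for this decoupled scheme. It is at least $(\log k)^{-C}$ for the coupled schemes with polynomially bounded step sizes.
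\end{abstract}
\end{frontmatter}

\section{Introduction}
Physics-informed neural networks (PINNs) solve a partial differential equation (PDE) by minimizing its residual~\cite{raissi}. Their best known weakness is spectral bias: fine scales are learned slowly~\cite{rahaman}. Fourier features~\cite{rahimi,tancik,wang} help when their bandwidth $\sigma$ matches the solution. At a fixed bandwidth, however, gradient descent with a Gaussian kernel can need superpolynomially many steps to fit a rough function~\cite{ma}. Since the right scale is rarely known, it is natural to train it, as is done with activation slopes~\cite{jagtap} and in deep kernel learning~\cite{wilson}.

Wu, Barreau, Aguiar and Johansson~\cite{falm} place Fourier features on the last hidden layer and point to a second obstacle, which they call representation--coefficient coupling. Their method, FALM-PINN, alternates gradient steps on the hidden layers with Levenberg--Marquardt (LM) steps on the output coefficients. Its predecessor IFeF-PINN~\cite{ifef} solves a new regression problem at every iteration when the PDE is linear. Both papers prove convergence to stationary points. Joint gradient descent has the same guarantee, so these results do not tell us whether decoupling helps. Adaptive selection of $\sigma$ is left open in~\cite{falm}.

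Eliminating linear coefficients goes back to variable projection~\cite{golub}, and Cyr et al.~\cite{cyr} use the idea to train networks. Marion and Berthier~\cite{marion} and Barboni et al.~\cite{barboni} prove convergence results for two-timescale training of shallow networks. In bilevel optimization, Vicol et al.~\cite{vicol} show that warm and cold starts select different solutions, and Ivanova and Ablin~\cite{ivanova} identify a failure of warm starts in data reweighting. For PINNs, global convergence has recently been proved in overparameterized limits, for gradient descent~\cite{sirignano} and for second-order methods~\cite{riedl}.

On bandwidth learning, the closest work is that of Li and Ruan~\cite{li}. They study the ridge regression objective as a function of a linear map of the input, derive its first variation, and construct several local minima for data with well separated scales. Sulc~\cite{sulc} trains the bandwidth of a Fourier PDE solver while re-solving for the coefficients. Allerbo~\cite{allerbo} studies bandwidth schedules, and Pramanick and Karvonen~\cite{pramanick} bound statistical estimates of the Gaussian lengthscale.

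To our knowledge, these works give no lower bound for coupled training with a moving representation, and no exponential separation from decoupled training. We prove both, after adding $\sigma$ to the trainable parameters. Throughout, the $d$ hidden weights stay in a compact set on which the latent map is an analytic embedding. There are three results.

First, \emph{coupled training pins the bandwidth} (Theorem~\ref{thm:pin}). Suppose that the latent vector is normalized or has a constant coordinate, that the coefficients start at zero, and that each step gives sufficient decrease. Then $\sigma=O(\log^{d+5}T)$ up to training time $T$, provided there are at least $T^C$ features. The result covers all scalar linear problems, and nonlinear ones once the loss is low enough to be convex. It applies to joint gradient descent, joint LM, and the warm-started alternation of~\cite{falm}, with any upper-level optimizer.

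Second, \emph{decoupled training selects the bandwidth} (Theorem~\ref{thm:select}). Here we treat $-\Delta u+P(u)=f$ on a torus of dimension at most three, with a polynomial $P$ satisfying $P'\ge1$, and we damp the coefficients toward zero. Let $f$ have no spectral gaps below its top frequency, which is of order $F$. Above a constant threshold, the gradient step increases $\sigma$ if $\sigma\le F/\log F$ and decreases it if $\sigma\ge F^{1+\varepsilon}$. Polynomially many features suffice.

Third, \emph{the two schemes are exponentially separated} (Theorem~\ref{thm:sep}). For the same equation and a normalized network with infinitely many features, every source with a power-law spectral tail gives a polynomial rate for decoupled training. Coupled training with polynomially bounded steps has at best a polylogarithmic rate.

The mechanism behind the lower bound resembles dry friction. Raising $\sigma$ moves the data into a part of the latent space where nothing has been fitted, so the fit has to be rebuilt there. Rebuilding costs a decrease of the loss, and the larger bandwidth returns too little to pay for it.

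Section~\ref{sec:back} fixes the setting and Section~\ref{sec:train} defines the training schemes. Section~\ref{sec:theory} contains the results and proofs, and Section~\ref{sec:concl} discusses their limits.

\section{Background}\label{sec:back}
\subsection{Physics-informed neural networks}
Let $\overline\Omega$ be the closure of a bounded domain in $\R^n$, or the torus $\T^n=(\R/2\pi\mathbb Z)^n$, and let $X=C^m(\overline\Omega)$. The weighted PDE and boundary residuals form a map $\cR\colon X\to Y$ into a real Hilbert space, which is finite-dimensional for a collocation loss. The loss is $\Phi(u)=\|\cR(u)\|^2$. Positive constants $C,c$ may change from line to line.

\begin{assumption}[Convexity at low loss]\label{a:pde}
The map $\cR$ is $C^1$, and $\cR'$ is bounded on the unit ball of $X$ and on $\{\Phi\le\Phi(0)\}$. There is $\Phi_*\in(0,\infty]$ such that, whenever $\Phi(u),\Phi(v)\le\Phi_*$,
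\begin{equation}\label{eq:conv}
\Phi(v)\ge\Phi(u)+2\langle\cR(u),\cR'(u)(v-u)\rangle+\tfrac12\|\cR'(u)(v-u)\|^2 .
\end{equation}
\end{assumption}

Every linear problem with bounded coefficients satisfies this with $\Phi_*=\infty$, for any collocation set. Our nonlinear model problem is
\begin{equation}\label{eq:model}
\cR(u)=-\Delta u+P(u)-f\quad\text{on }\T^n,\qquad n\le3,\quad m=2,\quad Y=L^2,
\end{equation}
where $f\in L^2$ and $P$ is a real polynomial with $P'\ge1$. We use normalized measure on $\T^n$ and put $e_j=e^{ij\cdot x}$. The projection onto the modes with $|j|\in I$ is $\Pi_I$.

\begin{lemma}[Stability]\label{l:stab}
Problem~\eqref{eq:model} has a unique solution $u^*\in H^2$ and satisfies Assumption~\ref{a:pde}. On each sublevel set of $\Phi$, we have $\|u\|_{H^2}\le C$ and $c\|\cR(u)\|\le\|u-u^*\|_{H^2}\le C\|\cR(u)\|$.
\end{lemma}
\begin{proof}
Existence follows by Galerkin approximation of the convex energy, since testing with $u$ and $-\Delta u$ bounds the approximations in $H^2$. Integration by parts gives $\|-\Delta u+P(u)\|^2\ge\|\Delta u\|^2+\|P(u)\|^2$. This bounds $u$ in $H^2\subset L^\infty$ on sublevel sets. There, $\cR(u)=(-\Delta+V)(u-u^*)$ with $1\le V\le C$. Such operators, which include $\cR'(u)$, are isomorphisms $H^2\to L^2$ with uniform bounds. This gives uniqueness and the two-sided estimate.

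If $\Phi(u),\Phi(v)\le\Phi_*\le1$ and $h=\cR'(u)(v-u)$, then $\|h\|\le C\sqrt{\Phi_*}$ and $\|\cR(v)-\cR(u)-h\|\le C\|h\|^2$. Hence $\Phi(v)\ge\|\cR(u)+h\|^2-C\sqrt{\Phi_*}\|h\|^2$, which implies~\eqref{eq:conv} for small $\Phi_*$.
\end{proof}

\subsection{Fourier feature mapping}
Let $z_\omega\colon\overline\Omega\to\R^p$ be the output of the hidden layers, and put $\theta=(\sigma,\omega)$ with $\sigma\ge1$. Draw $b_1,\dots,b_D$ independently from the standard Gaussian density $\rho$ on $\R^p$. Absorbing a factor $2\pi$ into $\sigma$, the network of~\cite{falm} is
\[
S_\theta\beta=D^{-1/2}\sum_{l=1}^D\bigl[\beta_{l,1}\cos(\sigma b_l\cdot z_\omega)+\beta_{l,2}\sin(\sigma b_l\cdot z_\omega)\bigr],\qquad\beta\in\R^{2D}.
\]
In the kernel limit $D=\infty$, we take $\beta\in L^2(\rho;\R^2)$ and replace the normalized sum by an integral against $\rho$. The adjoint $S_\theta^*$ maps functionals $\mu\in X^*$ to coefficient vectors.

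\begin{assumption}[Bounded weights without collapse]\label{a:net}
The weights $\omega$ lie in a compact set $\cW\subset\R^d$. The map $(\omega,x)\mapsto z_\omega(x)$ is real analytic near $\cW\times\overline\Omega$, and each $z_\omega$ is an injective immersion of $\overline\Omega$.
\end{assumption}

Networks with $\tanh$ activations are analytic at any depth. On the torus, one feeds them $(\cos x_i,\sin x_i)_i$. Bounded iterates are also assumed in~\cite{falm}. The next condition is used only for the lower bounds.

\begin{assumption}[Normalization]\label{a:norm}
For some $c_0>0$ and all arguments,
$|\sigma z_\omega(x)-\sigma'z_{\omega'}(x')|\ge c_0|\sigma-\sigma'|$.
\end{assumption}

This holds with $c_0=1$ if $|z_\omega|\equiv1$, as after a normalization layer. It also holds if a constant coordinate $1$ is appended to an arbitrary latent map.

\section{Coupled and decoupled training}\label{sec:train}
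\subsection{The upper-level problem}
The upper-level variable is $\theta\in[1,\infty)\times\cW$. As in~\cite{falm}, the upper level sees the loss $\Phi(S_\theta\beta)$ at fixed $\beta$. We write $\partial_\sigma\Phi$ for its derivative in $\sigma$. Along a run we put $u_k=S_{\theta_k}\beta_k$ and $\Phi_k=\Phi(u_k)$.

\subsection{The lower-level problem}
\begin{definition}[Coupled run]\label{d:coupled}
Fix $c_1>0$. A sequence $(\theta_k,\beta_k)$ with $\beta_0=0$ is a \emph{coupled run} if there are $\tau_k>0$ and $\bar r_k\in Y$ such that, with $\mu_k=\cR'(u_k)^*\bar r_k$ and $G_k=S_{\theta_k}^*\mu_k$,
\begin{equation}\label{eq:run}
\beta_{k+1}=\beta_k-\tau_kG_k,\qquad
\Phi_k-\Phi_{k+1}\ge c_1\bigl(\tau_k\|G_k\|^2+\|\bar r_k-\cR(u_k)\|^2\bigr).
\end{equation}
Its \emph{training time} is $\sum_k\tau_k$. No other condition is placed on $\theta_{k+1}$.
\end{definition}

\paragraph{Joint gradient descent} Take $\bar r_k=\cR(u_k)$, and let $\tau_k$ be twice the learning rate of $\beta$. Then~\eqref{eq:run} follows from the descent lemma or from an Armijo test. The learning rates of $\sigma$, $\omega$ and $\beta$ may differ.

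\paragraph{Warm-started LM} Put $r=\cR(u_k)$ and $J=\cR'(u_k)S_{\theta_k}$. The update $\beta_{k+1}=\beta_k+h$ of~\cite{falm} minimizes $\|r+Jh\|^2+\frac{\gamma_k}2\|h\|^2$. Its normal equation is the first part of~\eqref{eq:run}, with $\bar r_k=r+Jh$ and $\tau_k=2/\gamma_k$. The predicted decrease is
\[
\|r\|^2-\|\bar r_k\|^2=2\tau_k\|G_k\|^2+\|\bar r_k-r\|^2 .
\]
For a linear PDE the prediction is exact, so~\eqref{eq:run} holds for every damping. For a nonlinear PDE it follows from the usual test that the actual decrease be a fixed fraction of the predicted one. The step may be followed by any change of $\theta$ that does not increase the loss, including global minimization. Inner iterations count as steps with $\theta$ unchanged. Accepted LM steps on all parameters at once also satisfy~\eqref{eq:run}, with $\bar r_k$ the linearized residual.

\medskip
The alternative is to damp toward zero, so that earlier coefficients are forgotten.

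\begin{definition}[Decoupled solve]\label{d:dec}
Fix $\nu\ge2$ and put $\gamma=\sigma^{-\nu}$ and $\Psi(\beta)=\Phi(S_\theta\beta)+\gamma\|\beta\|^2$. A \emph{decoupled solve} at $\theta$ is any $\beta$ with
\begin{equation}\label{eq:dec}
\Psi(\beta)\le\Phi(0)+1,\qquad\|\nabla\Psi(\beta)\|\le\gamma^4 .
\end{equation}
\end{definition}

For a linear PDE, one LM step from $\beta=0$ is a decoupled solve. For~\eqref{eq:model}, the Hessian of $\Psi$ is polynomially bounded in $\|S_\theta\|$ and $\|\beta\|$, and $\|\beta\|\le C\gamma^{-1/2}$ on the relevant sublevel set. When $\|S_\theta\|\le C\sigma^2$ (see Lemma~\ref{l:rff}), gradient descent from zero therefore reaches~\eqref{eq:dec} in polynomially many steps in $\sigma$. No global minimizer is required.

\subsection{Global alternating optimization}
Algorithm~\ref{alg} combines decoupled solves with one of two rules for the bandwidth.

\begin{algorithm}[ht]
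\caption{Decoupled training with a trainable bandwidth}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\sigma_0$, $\omega_0\in\cW$, exponents $\nu\ge2$ and $\nu'\ge0$
\FOR{$k=0,1,2,\dots$}
\STATE Let $\beta_k$ be a decoupled solve at $\theta_k$, and evaluate $\partial_\sigma\Phi$ at $(\theta_k,\beta_k)$
\STATE \emph{Gradient rule:} $\sigma_{k+1}=\max\{\sigma_0,\ \sigma_k-\sigma_k^{-\nu'}\partial_\sigma\Phi\}$, or
\STATE \emph{Sign rule:} $\sigma_{k+1}=2\sigma_k$ if $\partial_\sigma\Phi<0$, and $\max\{\sigma_0,\sigma_k/2\}$ otherwise
\STATE Choose $\omega_{k+1}\in\cW$ by any method
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Relation to FALM-PINN]
The method of~\cite{falm} keeps $\sigma$ fixed and starts each LM solve from the previous coefficients. With $\sigma$ made trainable, its descending runs from $\beta_0=0$ are coupled runs as described above. For a linear PDE, the gradient rule differs from it in starting the LM step from zero. The advantage proved below does not come from larger upper-level steps. For~\eqref{eq:model}, $\partial_\sigma^2\Phi$ is polynomially bounded in $\sigma$ and $\|\beta\|$, so for large $\nu'$ the gradient rule is itself a descent step at fixed $\beta$.
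\end{remark}

\section{Theoretical analysis}\label{sec:theory}
We first compare the kernels at nearby parameters. We then treat coupled and decoupled training in turn, and finally combine the two. Assumption~\ref{a:net} is in force throughout, and all estimates are uniform in $\omega\in\cW$.

\subsection{Kernel approximation in the latent space}
Let $K_{\theta,\theta'}\colon X^*\to X$ have kernel $\exp(-|\sigma z_\omega(x)-\sigma'z_{\omega'}(x')|^2/2)$, and put $K_\theta=K_{\theta,\theta}$. For $D=\infty$ we have $K_{\theta,\theta'}=S_\theta S_{\theta'}^*$. For $\mu\in X^*$, define
\begin{equation}\label{eq:Q}
\tilde\mu(b)=\mu(e^{i\sigma b\cdot z_\omega}),\qquad
Q_\theta(\mu)=\mu(K_\theta\mu)=\int|\tilde\mu(b)|^2\rho(b)\,db .
\end{equation}
The first lemma is a standard uniform form of the approximation in~\cite{rahimi}.

\begin{lemma}[Finitely many features]\label{l:rff}
Let $A\ge1$ and $D\ge A^{2p}$. On an event $\mathcal E_A$ of probability at least $1-CD^{-1/2}$, all $\theta,\theta'$ with $\sigma,\sigma'\le A$ satisfy $\|S_\theta\|+\|\partial_\sigma S_\theta\|\le C\sigma^m$ and
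\[
\|S_\theta S_{\theta'}^*-K_{\theta,\theta'}\|+\|\partial_\sigma(S_\theta S_\theta^*-K_\theta)\|\le CA^{2m+p/2}D^{-1/4}.
\]
For $D=\infty$ these bounds hold for all $\sigma,\sigma'$, with zero on the right of the display.
\end{lemma}
\begin{proof}
Each derivative of $g(\zeta)=D^{-1}\sum_l\cos(b_l\cdot\zeta)-e^{-|\zeta|^2/2}$ has mean zero and variance at most $C/D$. On the ball of radius $2A\max|z_\omega|+1$, any fixed Sobolev norm of $g$ thus has mean square at most $CA^p/D$. By Markov's inequality and Sobolev embedding, with the stated probability, the derivatives of $g$ up to order $2m+6$ are at most $A^{p/2}D^{-1/4}$ on the ball of radius $2A\max|z_\omega|$. The chain rule gives the display. The derivatives at $\zeta=0$ bound the even empirical moments of the $b_l$, and these bound $S_\theta$ and $\partial_\sigma S_\theta$.
\end{proof}

We will extend functions from $z_\omega(\overline\Omega)$ to $\R^p$. By the analytic tubular neighborhood theorem, for $\omega$ near any point of $\cW$ there are an open set $U\subset\R^p$ and a map $\pi_\omega$ on $U$, jointly analytic in $\omega$ and its argument, with $\pi_\omega(z_\omega(x))=x$. We also fix a cutoff $\chi\in C_c^\infty(U)$ of Gevrey class two that equals one on these sets $z_\omega(\overline\Omega)$. Finitely many such choices cover $\cW$.

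The next lemma says that the kernel changes slowly as a quadratic form, even when the latent points move by many kernel widths. Its proof adapts the usual energy estimate for a transport equation.

\begin{lemma}[Kernel comparison]\label{l:comp}
Let $L\ge C$ and $A\ge CL^{5/2}$. Suppose $\sigma,\sigma'\in[A/2,A]$, $|\sigma-\sigma'|\le A/L$ and $|\omega-\omega'|\le1/L$. Then, for all $\mu\in X^*$,
\[
Q_{\theta'}(\mu)\le CQ_\theta(\mu)+CA^{2m+1}e^{-L}\|\mu\|^2 .
\]
\end{lemma}
\begin{proof}
Let $(\sigma_t,\omega_t)$, $0\le t\le1$, be the segment from $\theta$ to $\theta'$. For large $L$ it lies in one of the neighborhoods above. We have $\partial_t(\sigma_tz_{\omega_t})=(A/L)\,v_t(z_{\omega_t})$ for the real vector field
\[
v_t(y)=\frac LA\chi(y)\bigl[(\sigma'-\sigma)y+\sigma_t\,\partial_\omega z_{\omega_t}(\pi_{\omega_t}(y))(\omega'-\omega)\bigr].
\]
This is $\chi$ times an analytic function with uniform bounds. Hence $v_t(y)=\int\hat v(\xi)e^{i\xi\cdot y}d\xi$ with $|\hat v(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. Writing $b'=b+\xi/\sigma_t$, we get
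\[
\partial_t\tilde\mu(b)=\frac AL\int ib\cdot\hat v(\xi)\,\tilde\mu(b')\,d\xi .
\]
Differentiate~\eqref{eq:Q}. In the conjugate term, use $\overline{\hat v(\xi)}=\hat v(-\xi)$ and exchange $b$ with $b'$. This gives
\begin{equation}\label{eq:comm}
\partial_tQ=\frac AL\iint i\hat v(\xi)\cdot\bigl(b\rho(b)-b'\rho(b')\bigr)\,\overline{\tilde\mu(b)}\,\tilde\mu(b')\,db\,d\xi .
\end{equation}

Consider the region $|b|\le3\sqrt L$, $|\xi|\le\sigma_t/\sqrt L$. There $\rho$ varies by a bounded factor between $b$ and $b'$, so
\[
|b\rho(b)-b'\rho(b')|\le CL\,\frac{|\xi|}{\sigma_t}\sqrt{\rho(b)\rho(b')}.
\]
By Cauchy--Schwarz in $b$, this region contributes at most $CQ\int|\xi||\hat v|\,d\xi\le CQ$ to~\eqref{eq:comm}.

Elsewhere we use $|\tilde\mu(b)|\le CA^m(1+|b|)^m\|\mu\|$. If $|\xi|\le\sigma_t/\sqrt L$ and $|b|>3\sqrt L$, then $|b'|>2\sqrt L$, and the Gaussian tails supply a factor $Ce^{-L}$. If $|\xi|>\sigma_t/\sqrt L\ge CL^2/2$, the tail of $\hat v$ supplies the same factor. Thus $|\partial_tQ|\le CQ+CA^{2m+1}e^{-L}\|\mu\|^2$, and Gr\"onwall's inequality finishes the proof.
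\end{proof}

\subsection{Coupled training pins the bandwidth}
In the next theorem, $k_0$ marks the end of a warm-up phase. For a linear PDE it can be any step at which the loss has dropped below $\Phi(0)$.

\begin{theorem}[Bandwidth pinning]\label{thm:pin}
Let Assumptions~\ref{a:pde}--\ref{a:norm} hold. There is a constant $C_*$ with the following property. Let $T\ge2$, $0<\delta\le1$, $\bar\sigma\ge1$, and
\[
A=C_*\max\bigl\{\bar\sigma,\ \log^{d+5}(T/\delta)\bigr\}.
\]
Consider a coupled run of training time at most $T$. Suppose that, for some $k_0$, we have $\Phi_{k_0}\le\min\{\Phi_*,\Phi(0)-\delta\}$ and $\sigma_k\le\bar\sigma$ for $k\le k_0$. If $D=\infty$, then
\[
\sigma_k\le A\quad\text{throughout the run.}
\]
The same holds for finite $D\ge(AT/\delta)^{C_*}$, on the event $\mathcal E_{2A}$, for all such runs with $\sigma_{k+1}\le2\sigma_k$. The constant $C_*$ depends only on the network, $m$, $c_1$, and upper bounds for $\cR'$ and $\Phi(0)$.
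\end{theorem}

In particular, $C_*$ does not depend on the frequencies in the data or on the number of collocation points.

\begin{proof}
Put $E=AT/\delta$ and $L=M\log E$. We fix a large constant $M$ first, and then take $C_*\ge4M$ large. The constants $C,c$ depend on neither, and multiplicative constants are absorbed into powers of $E$. By the definition of $A$,
\begin{equation}\label{eq:L}
L\le CMA^{1/(d+5)}.
\end{equation}
Suppose that some $\sigma_k$ exceeds $A$, and stop the run at the first such $k$. Write $S_k=S_{\theta_k}$.

\emph{Step 1: only nearby bandwidths contribute to the output.}
The loss is non-increasing, so~\eqref{eq:run} gives $\|\bar r_k\|\le C$ and $\|\mu_k\|\le C$. Since $\Phi$ is Lipschitz on the unit ball of $X$,
\begin{equation}\label{eq:nonzero}
\|u_k\|_X\ge c\delta\qquad(k\ge k_0).
\end{equation}
Assumption~\ref{a:norm} gives $\|K_{\theta,\theta'}\|\le C(\sigma\sigma')^me^{-c_0^2(\sigma-\sigma')^2/4}$. For $\sigma'\le A$ this is at most $CA^{2m}e^{-c_0^2(\sigma-\sigma')^2/8}$. Put $w=\sqrt{8L}/c_0$. Using Lemma~\ref{l:rff} for finite $D$, we obtain, whenever $\sigma_l\le A$,
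\begin{equation}\label{eq:local}
\|S_kS_l^*\|\le E^C,\qquad\|S_kS_l^*\|\le E^{C-M}\ \text{ if }|\sigma_k-\sigma_l|\ge w .
\end{equation}
Now $u_k=-\sum_{l<k}\tau_lS_kS_l^*\mu_l$. Any set of steps $l$ with $|\sigma_l-\sigma_k|\ge w$ therefore contributes at most $E^{C-M}$ to $u_k$.

\emph{Step 2: the cost of crossing a block of bandwidths.}
Let $H=(L+2)w$ and $s_i=A/2+iH$, for $0\le i\le\lfloor A/(2H)\rfloor$. Let $n_i$ be the first index with $\sigma_{n_i}>s_i$. Then $k_0<n_0\le n_1\le\cdots$. For $i\ge1$, put $\Gamma_i=\Phi_{n_{i-1}}-\Phi_{n_i}$. We claim that there are an index $k_i\in[n_{i-1},n_i)$, a vector $\check\beta_i$ and a number $B_i$ with
\begin{equation}\label{eq:block}
\begin{gathered}
\|u_{k_i}-S_{k_i}\check\beta_i\|_X\le E^{C-M},\qquad\|\check\beta_i\|\le B_i,\qquad B_i\|G_{k_i}\|\le C\Gamma_i,\\
E^{-C}\le B_i\le E^C,\qquad E^{-C}\le\Gamma_i\le C .
\end{gathered}
\end{equation}

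Fix $i$, and sort the steps before $n_i$ by their bandwidth:
\[
I_j=\{l<n_i:\ s_i-(j+1)w<\sigma_l\le s_i-jw\},\qquad t_j=\sum_{l\in I_j}\tau_l .
\]
Here $I_{-1}$ is empty. By Step 1, only $I_0$ contributes appreciably to $u_{n_i}$. Hence $c\delta\le E^Ct_0+E^{C-M}$, and $t_0\ge E^{-C}$.

Choose $j\ge0$ to maximize $2^{-j}t_j$. Then $2^j\le T/t_0\le E^C$, so $j\le L$ for large $M$. Also $t_{j-1}+t_j+t_{j+1}\le4t_j$. Every $l$ in $I=I_{j-1}\cup I_j\cup I_{j+1}$ has $\sigma_l>s_{i-1}$, and therefore $l\ge n_{i-1}$. Summing~\eqref{eq:run} gives
\[
\sum_{l\in I}\tau_l\|G_l\|^2\le\Gamma_i/c_1 .
\]
So some $k_i\in I_j$ has $\|G_{k_i}\|^2\le\Gamma_i/(c_1t_j)$. Set
\[
\check\beta_i=-\sum_{l\in I,\ l<k_i}\tau_lG_l,\qquad B_i=(4t_j\Gamma_i/c_1)^{1/2}.
\]
The first line of~\eqref{eq:block} follows from Step 1, Cauchy--Schwarz and the choice of $k_i$. By~\eqref{eq:nonzero} and~\eqref{eq:local}, $c\delta\le E^CB_i+E^{C-M}$, so $B_i\ge E^{-C}$. The other bounds follow from $t_j\le T$ and $\Gamma_i\le\Phi(0)$.

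\emph{Step 3: similar blocks have nearly the same loss.}
Partition the range of $(\sigma/A,\omega)\in[1/2,1]\times\cW$ into $O(L^{d+1})$ cells of diameter at most $1/L$. Put two blocks in the same class if their parameters $\theta_{k_i}$ lie in the same cell, and they have the same values of $\lfloor\log_2B_i\rfloor$ and $\lfloor\log_2\Gamma_i\rfloor$. There are at most $CL^{d+3}$ classes.

Let $i<i'$ belong to one class, and write $k=k_i$, $l=k_{i'}$. In~\eqref{eq:conv}, take $u=u_k$ and $v=u_l$, and write $\cR(u_k)=\bar r_k-(\bar r_k-\cR(u_k))$. Young's inequality and~\eqref{eq:run} give
\[
\Phi_k-\Phi_l\le2\mu_k(u_k-u_l)+2\|\bar r_k-\cR(u_k)\|^2\le2\mu_k(u_k-u_l)+C\Gamma_i .
\]
Lemma~\ref{l:comp} applies by~\eqref{eq:L}. With Lemma~\ref{l:rff}, it yields $\|S_l^*\mu_k\|\le C\|G_k\|+E^{C-M/2}$. Since $B_{i'}\le2B_i$, we deduce from~\eqref{eq:block} that
\[
|\mu_k(u_k)|+|\mu_k(u_l)|\le B_i\|G_k\|+B_{i'}\|S_l^*\mu_k\|+E^{C-M}\le C\Gamma_i+E^{C-M/2}.
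\]
For large $M$ the last term is below $\Gamma_i$. Thus
\begin{equation}\label{eq:close}
\Phi_{k_i}-\Phi_{k_{i'}}\le C\Gamma_i .
\end{equation}

\emph{Step 4: counting.}
Suppose that a class has $N\ge2$ members, with first member $i$ and last member $i'$. Then
\[
\Phi_{k_i}-\Phi_{k_{i'}}\ge\Phi_{n_i}-\Phi_{n_{i'-1}}=\sum_{i<h<i'}\Gamma_h\ge(N-2)\Gamma_i/2 .
\]
By~\eqref{eq:close}, $N\le C$. Hence $\lfloor A/(2H)\rfloor\le CL^{d+3}$, that is, $A\le CL^{d+9/2}$. This contradicts~\eqref{eq:L} when $C_*$ is large.
\end{proof}

\begin{remark}[Dependence on the number of weights]
The number $d$ enters the exponent only through the count of cells. Frozen hidden layers correspond to $d=0$. If $\sum_k|\omega_{k+1}-\omega_k|\le\ell$, the visited weights split into at most $1+2\ell L$ sets of diameter $1/L$. The same proof then works with $A=C_*\max\{\bar\sigma,(1+\ell)^2\log^6(T/\delta)\}$, for any $d$.
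\end{remark}

\subsection{Fourier estimates on the torus}
From now on $\overline\Omega=\T^n$ and $m=2$, and we drop the subscripts $\theta$ and $\omega$. Part (c) below is the elliptic parametrix construction of semiclassical analysis~\cite{zworski}, which we carry out directly.

\begin{lemma}[Frequency content]\label{l:four}
Let $\sigma\ge1$, and let $M\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $D=\infty$, the Fourier coefficients of $u=S\beta$ satisfy
\[
|\hat u(j)|\le C\|\beta\|\exp\bigl(-c\min\{|j|,|j|^2/\sigma^2\}\bigr).
\]
In particular this holds for $u=K\alpha$, with $Q(\alpha)^{1/2}$ in place of $\|\beta\|$.
\item[(b)] For $\alpha\in H^{-2}$ and $t\ge\sigma$,
\[
\|\Pi_{\le t}\alpha\|_{L^2}\le Ct^{n+p}e^{Ct^2/\sigma^2}Q(\alpha)^{1/2}+C_Mt^{-M}\|\alpha\|_{H^{-2}} .
\]
\item[(c)] Fix $B$ and let $|j|\le B\sigma$. There are a function $a_j\ge c$ with uniformly bounded derivatives, and an operator $Z_j$ uniformly bounded from $H^{r+1}$ to $H^r$ for each $r\ge0$, such that $W_j=\sum_{l<M}(-\sigma^{-1}a_j^{-1}Z_j)^la_j^{-1}$ satisfies
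\[
\|\sigma^ne_{-j}K(e_jW_jv)-v\|_{H^2}\le C_M\sigma^{-M}\|v\|_{H^{M+2}} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Shift the contour by $-iyj/|j|$, where $0\le y\le y_0$ and $y_0$ is a width of analyticity of $z$. The $j$th Fourier coefficient of $e^{i\sigma b\cdot z}$ is then bounded by
\begin{equation}\label{eq:shift}
\exp(-y|j|+C\sigma y|b|).
\end{equation}
Cauchy--Schwarz in $b$ gives $|\hat u(j)|\le C\|\beta\|\exp(-y|j|+C\sigma^2y^2)$. Now optimize over $y$.

(b) Let $|j|\le t$, and write $\chi(y)e^{ij\cdot\pi(y)}=\int g(\xi)e^{i\xi\cdot y}d\xi$. Then $|g|\le C$. For $|\xi|\ge Ct$ the phase is non-stationary, so $g$ decays faster than any power of $|\xi|$, uniformly in $j$. Evaluating at $y=z(x)$ gives $\alpha(e_j)=\int g(\xi)\tilde\alpha(\xi/\sigma)\,d\xi$. The part $|\xi|\le Ct$ is at most
\[
C\sigma^p\int_{|b|\le Ct/\sigma}|\tilde\alpha(b)|\,db\le C\sigma^pe^{Ct^2/\sigma^2}Q(\alpha)^{1/2}.
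\]
On the remaining part use $|\tilde\alpha(\xi/\sigma)|\le C|\xi|^2\|\alpha\|_{H^{-2}}$. Then sum over $j$.

(c) Substituting $x'=x+y/\sigma$ gives
\[
\sigma^ne_{-j}(x)K(e_jv)(x)=(2\pi)^{-n}\int_{[-\pi\sigma,\pi\sigma]^n}g(x,y)e^{ij\cdot y/\sigma}v(x+y/\sigma)\,dy,
\]
where $g=\exp(-\sigma^2|z(x+y/\sigma)-z(x)|^2/2)$. Put $g_0=\exp(-|Dz(x)y|^2/2)$. The map $z$ is bi-Lipschitz. By Taylor's formula, each $x$-derivative of $g$, $g_0$ and $\sigma(g-g_0)$ is therefore $O(e^{-c|y|^2})$ on the cube. Also $\|v(\cdot+y/\sigma)-v\|_{H^r}\le|y|\sigma^{-1}\|v\|_{H^{r+1}}$. So the expression equals $a_jv+\sigma^{-1}Z_jv$, with $Z_j$ as claimed and $a_j=(2\pi)^{-n}\int_{\R^n}g_0e^{ij\cdot y/\sigma}dy$. This is a Gaussian in $j/\sigma$, and is bounded below for $|j|\le B\sigma$. Finally,
\[
(a_j+\sigma^{-1}Z_j)W_j=I-a_j(-\sigma^{-1}a_j^{-1}Z_j)^Ma_j^{-1}.\qedhere
\]
\end{proof}

\subsection{Decoupled training selects the bandwidth}
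\begin{assumption}[No spectral gaps up to $F$]\label{a:gap}
There are $\Lambda>1$, $t_0\ge1$, an integer $q\ge1$ and $F\in[t_0,\infty]$ such that $\|\Pi_{[t,\Lambda t]}f\|\ge t^{-q}$ for all finite $t\in[t_0,F]$.
\end{assumption}

A source with a power-law tail, $ct^{-s}\le\|\Pi_{>t}f\|\le Ct^{-s}$ for some $s>0$, satisfies this with $F=\infty$ and large $\Lambda$. The indicator of a ball is an example. Truncating the Fourier series of such a source at $\Lambda F$ gives smooth multi-scale examples with finite $F$.

\begin{theorem}[Direction of the bandwidth gradient]\label{thm:select}
Consider~\eqref{eq:model} under Assumptions~\ref{a:net} and~\ref{a:gap}, and let $\varepsilon>0$. For every sufficiently large $\nu$ there is $\sigma_*$ with the following property. Let $\sigma\ge\sigma_*$ and $\omega\in\cW$. Let $D=\infty$, or let $\sigma\le A$, $D\ge A^{16\nu+16+2p}$ and $\mathcal E_A$ hold. Then every decoupled solve $\beta$, with $u=S_\theta\beta$ and $\gamma=\sigma^{-\nu}$, satisfies:
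\begin{enumerate}
\item[(i)] $\|u-u^*\|_{H^2}\le C\|\Pi_{>\sigma}u^*\|_{H^2}+\gamma^{1/5}$;
\item[(ii)] $\partial_\sigma\Phi\le-\gamma$ if $\sigma\log\sigma\le F$;
\item[(iii)] $\partial_\sigma\Phi\ge c\gamma$ if $f=\Pi_{\le\Lambda F}f$ and $\sigma\ge F^{1+\varepsilon}$.
\end{enumerate}
All constants depend on $f$ only through $\Lambda,t_0,q$ and a bound for $\|f\|$. They are independent of $F$.
\end{theorem}
\begin{proof}
Exponents written as $\sigma^C$ do not depend on $\nu$, so we can take $\nu$ much larger than all of them. Multiplicative constants, the order $M$ in Lemma~\ref{l:four}, and $\sigma_*$ may depend on $\nu$ and $\varepsilon$.

Put $r=\cR(u)$, $\mu=(-\Delta+P'(u))r$ and $\alpha=-\mu/\gamma$. By~\eqref{eq:dec} and Lemma~\ref{l:stab}, the norms $\|u\|_{H^2}$, $\|r\|$ and $\|\mu\|_{H^{-2}}$ are bounded. Moreover $\|\beta\|^2\le C/\gamma$ and $\beta=S^*\alpha+O(\gamma^3)$. The kernel error in Lemma~\ref{l:rff} is $O(\gamma^4)$. Since $\partial_\sigma\Phi=2\mu(\partial_\sigma S\beta)$, it follows that
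\begin{equation}\label{eq:red}
\|u-K\alpha\|_{C^2}\le C\gamma^2,\qquad Q(\alpha)\le C/\gamma,\qquad
\partial_\sigma\Phi=-\gamma\,\partial_\sigma Q(\alpha)+O(\gamma^2).
\end{equation}
Here $\partial_\sigma Q$ is taken at fixed $\alpha$. Changing variables to $\sigma b$ in~\eqref{eq:Q} and differentiating gives
\begin{equation}\label{eq:vir}
\sigma\partial_\sigma Q(\alpha)=\int(|b|^2-p)\,|\tilde\alpha(b)|^2\rho(b)\,db .
\end{equation}
This is a first variation formula of the kind used in~\cite{li}. High latent frequencies push $\sigma$ up, and low ones push it down.

\emph{Proof of (i).}
Let $h=P'(u)(u-u^*)-P(u)+P(u^*)$, so that $\cR'(u)(u-u^*)=r+h$. Since $H^2$ is an algebra, $\|h\|_{H^2}\le C\|r\|^2\le C\|r\|$. Hence $v=\cR'(u)^{-1}h$ has $\|v\|_{H^4}\le C\|r\|$, and
\[
\|r\|^2=\mu(u)-\mu(u^*+v).
\]
By~\eqref{eq:red}, $\mu(u)=-\gamma Q(\alpha)+O(\gamma^2)\le C\gamma^2$. By Lemma~\ref{l:four}(b), $\|\Pi_{\le\sigma}\mu\|\le\sigma^C\gamma^{1/2}$. Splitting $u^*+v$ at frequency $\sigma$, and using $\|\mu\|_{H^{-2}}\le C\|r\|$, we obtain
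\[
\|r\|^2\le\sigma^C\gamma^{1/2}+C\|r\|\bigl(\|\Pi_{>\sigma}u^*\|_{H^2}+\sigma^{-2}\|r\|\bigr).
\]
Absorb the last term and apply Lemma~\ref{l:stab}.

\emph{Proof of (ii).}
We first bound the low frequencies in~\eqref{eq:vir}. Let $|b|^2\le p+1$. By~\eqref{eq:shift}, for a suitable constant $B$, the Fourier coefficients of $e^{i\sigma b\cdot z}$ are at most $e^{-c|j|}$ when $|j|>B\sigma$. For $|j|\le B\sigma$, apply Lemma~\ref{l:four}(c) with $v=1$ and large $M$. The symmetry of $K$ and the bound $\|K\alpha\|\le C$ give
\[
|\alpha(e_j)|\le\sigma^n\|K\alpha\|\,\|W_j1\|+C\sigma^{2-M}/\gamma\le C\sigma^n .
\]
Summing over $j$ yields $|\tilde\alpha(b)|\le C\sigma^{2n}$. The weight in~\eqref{eq:vir} exceeds one for all other $b$, so
\begin{equation}\label{eq:push}
\sigma\partial_\sigma Q(\alpha)\ge Q(\alpha)-C\sigma^{4n}.
\end{equation}
In view of~\eqref{eq:red}, it remains to show that $Q(\alpha)\ge\sigma^{4n+2}$.

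Suppose not. We will find a gap in the spectrum of $f$. Put $t=B'\sigma\sqrt{\log\sigma}$ and $u_0=\Pi_{\le t}K\alpha$. By Lemma~\ref{l:four}(a), a large $B'$ independent of $\nu$ gives $\|u-u_0\|_{C^2}\le\sigma^{-q-2}$. Set
\[
r_0=\cR(u_0),\qquad V=P'(u_0),\qquad\mu_0=(-\Delta+V)r_0 .
\]
Then $\|\mu-\mu_0\|_{H^{-2}}\le C\sigma^{-q-2}$. The functions $u_0$, $P(u_0)$ and $V$ have frequencies at most $t_1=t\deg P$. Let $s=(q+2)t_1$. Lemma~\ref{l:four}(b) and the assumed bound on $Q(\alpha)$ give
\[
\|\Pi_{\le(\Lambda+1)s}\,\mu_0\|_{H^{-2}}\le\gamma\sigma^C+C\sigma^{-q-2}\le C\sigma^{-q-2}.
\]
For $0\le l\le q+1$, let $J_l=[s-lt_1,\Lambda s+lt_1]\subset[t_1,(\Lambda+1)s]$. Multiplication by $V$ shifts frequencies by at most $t_1$. Projecting $-\Delta r_0=\mu_0-Vr_0$ onto $J_l$ therefore gives
\[
\|\Pi_{J_l}r_0\|\le C\sigma^{-q-2}+Ct_1^{-2}\|\Pi_{J_{l+1}}r_0\|\qquad(0\le l\le q).
\]
Iterating, and using $\|r_0\|\le C$, we find $\|\Pi_{J_0}r_0\|\le C\sigma^{-q-2}$. But $\Pi_{J_0}r_0=-\Pi_{[s,\Lambda s]}f$. For large $\sigma$ we have $t_0\le s\le\sigma\log\sigma\le F$, so Assumption~\ref{a:gap} bounds this norm below by $(\sigma\log\sigma)^{-q}$. This is a contradiction.

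\emph{Proof of (iii).}
Elliptic regularity and the Moser estimate $\|P(u^*)\|_{H^l}\le C_l(1+\|u^*\|_{H^l})$ give $\|u^*\|_{H^{l+2}}\le C_lF^l$. Projecting the equation onto $[t_0,\Lambda t_0]$ shows that $\|u^*\|\ge c$. Put $g=W_0u^*$ and $\alpha_0=\sigma^ng$. Since $F/\sigma\le\sigma^{-\varepsilon/(1+\varepsilon)}$, Lemma~\ref{l:four}(c) with large $M$ gives
\[
\|K\alpha_0-u^*\|_{H^2}\le\gamma^2,\qquad\|g-u^*/a_0\|_{H^1}\le C/\sigma .
\]
In particular $\|g\|\ge c$ and $\|g\|_{H^1}\le C$.

Let $\kappa(x,x')=\sigma^2|z(x)-z(x')|^2e^{-\sigma^2|z(x)-z(x')|^2/2}\ge0$. As $z$ is bi-Lipschitz, $\int\kappa\,dx'\ge c\sigma^{-n}$ and $\kappa\le Ce^{-c\sigma^2\operatorname{dist}(x,x')^2}$. Use the identity $2g(x)g(x')=g(x)^2+g(x')^2-(g(x)-g(x'))^2$ to get
\begin{equation}\label{eq:pull}
\sigma\partial_\sigma Q(\alpha_0)=-\sigma^{2n}\iint\kappa(x,x')g(x)g(x')\le-c\sigma^n+C\sigma^{n-2}.
\end{equation}

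It remains to show that $\alpha_1=\alpha-\alpha_0$ is negligible. By (i), $\|r\|\le C(F/\sigma+\gamma^{1/5})$ is small. Hence $\mu(u-u^*)=\|r\|^2+\langle r,h\rangle\ge\|r\|^2/2$. On the other hand, $u-u^*=K\alpha_1+O(\gamma^2)$ in $H^2$, so
\begin{align*}
\mu(u-u^*)&=-\gamma Q(\alpha_1)-\gamma\alpha_0(K\alpha_1)+O(\gamma^2)\\
&\le-\gamma Q(\alpha_1)+C\gamma\sigma^n\|r\|+C\gamma^2 .
\end{align*}
Young's inequality gives $Q(\alpha_1)\le C\gamma\sigma^{2n}$.

Let $Q_+$ be the form~\eqref{eq:vir} with weight $|b|^2+p$. Splitting its integral at $|b|^2=\sigma$ and using $\|\alpha_1\|_{H^{-2}}\le C/\gamma$ on the tail gives $Q_+(\alpha_1)\le C\gamma\sigma^{2n+1}$. Also $Q_+(\alpha_0)\le C\sigma^{2n}$. Therefore
\[
|\sigma\partial_\sigma Q(\alpha)-\sigma\partial_\sigma Q(\alpha_0)|\le2\sqrt{Q_+(\alpha_0)Q_+(\alpha_1)}+Q_+(\alpha_1)\le1 .
\]
Together with~\eqref{eq:pull} and~\eqref{eq:red}, this proves (iii).
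\end{proof}

\begin{corollary}[Automatic bandwidth selection]
In the setting of Theorem~\ref{thm:select}, let $3\le F<\infty$, $f=\Pi_{\le\Lambda F}f$ and $\sigma_*\le\sigma_0\le F/\log F$. For finite $D$, take $A=2F^{1+\varepsilon}$. Then the sign rule satisfies
\[
\frac F{2\log F}\le\sigma_k\le2F^{1+\varepsilon}\qquad\text{for all }k\ge\log_2F .
\]
\end{corollary}
\begin{proof}
By (ii), the bandwidth doubles whenever it is at most $F/\log F$. By (iii), it does not increase once it is at least $F^{1+\varepsilon}$. Each step changes it by at most a factor of two.
\end{proof}

\begin{remark}[Random collocation]
The empirical measure $\lambda_N$ of $N$ independent uniform points satisfies $\mathbb E\|\lambda_N-dx\|_{H^{-2}}^2+\mathbb E\|f\lambda_N-f\,dx\|_{H^{-2}}^2\le C/N$. The quantity $\Phi(S_\theta\beta)-\Phi(0)$ and its derivatives in $\beta$ and $\sigma$ are integrals of functions $g_1+fg_2$, with $\|g_1\|_{H^2}+\|g_2\|_{H^2}$ polynomial in $\sigma$ and $\|\beta\|$. Let $\sigma\le A$, and let $N$ be a large power of $A$. With probability $1-O(1/A)$, the sampled value of $\Phi(0)$ is at most $A$, and all these sampling errors are at most $\gamma^4/2$ for $\|\beta\|^2\le A/\gamma$. A solution of the sampled version of~\eqref{eq:dec}, with tolerances $0$ and $\gamma^4/2$, is then a decoupled solve. So the error bound and both signs in Theorem~\ref{thm:select} persist for the sampled loss.
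\end{remark}

\subsection{Separation of the convergence rates}
We now compare the two schemes on the same network and the same equation.

\begin{theorem}[Exponential separation]\label{thm:sep}
Consider~\eqref{eq:model} with $D=\infty$, under Assumptions~\ref{a:net} and~\ref{a:norm}. Let $f\in H^s$ for some $s>0$, and let Assumption~\ref{a:gap} hold with $F=\infty$.
\begin{enumerate}
\item[(a)] For large $\nu$ and $\sigma_0\ge\sigma_*$, Algorithm~\ref{alg} satisfies $\|u_k-u^*\|_{H^2}\le Ck^{-c}$ with the gradient rule, and $\|u_k-u^*\|_{H^2}\le C2^{-ck}$ with the sign rule.
\item[(b)] Every coupled run with $\tau_k\le((k+2)\sigma_k)^B$ for some $B>0$ satisfies, for all large $k$,
\[
\|u_k-u^*\|_{H^2}\ge c\,(\log k)^{-q(d+7)} .
\]
This includes warm-started LM with the damping schedule used in (a).
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Since $P(u^*)\in H^2$, the equation gives $\|\Pi_{>\sigma}u^*\|_{H^2}\le C(\sigma^{-s}+\sigma^{-2})$. By Theorem~\ref{thm:select}(i), the error is at most $C\sigma_k^{-c}$. By (ii), the sign rule gives $\sigma_k=2^k\sigma_0$. The gradient rule gives $\sigma_{k+1}\ge\sigma_k+\sigma_k^{-\nu-\nu'}$, and hence $\sigma_k^{\nu+\nu'+1}\ge k$.

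(b) If the loss never falls below $\min\{\Phi_*,\Phi(0)/2\}$, the error is bounded below by Lemma~\ref{l:stab}. Otherwise Theorem~\ref{thm:pin} applies with fixed $k_0$, $\delta$ and $\bar\sigma$. Put $\hat\sigma_k=\max_{l\le k}\sigma_l$. The first $k$ steps have training time at most $(k+2)^{B+1}\hat\sigma_k^B$. Hence $\hat\sigma_k\le C(\log k+\log\hat\sigma_k)^{d+5}$, which implies $\hat\sigma_k\le C\log^{d+5}k$. It follows that $\|\beta_k\|\le\sum_{l<k}\tau_l\|G_l\|\le k^C$.

Let $t=\log^{d+7}k$. For large $k$ and $|j|>t$,
\[
\min\{|j|,|j|^2/\sigma_k^2\}\ge|j|/\sigma_k\ge c\log^2k .
\]
Summing Lemma~\ref{l:four}(a) over these $j$ gives $\|\Pi_{>t}u_k\|_{C^2}\le1/k$. The function $\cR(\Pi_{\le t}u_k)+f$ has no frequencies above $t\deg P$. Assumption~\ref{a:gap} therefore gives
\[
\|\cR(u_k)\|\ge(2t\deg P)^{-q}-C/k ,
\]
and Lemma~\ref{l:stab} completes the proof.
\end{proof}

Each decoupled solve takes polynomially many gradient steps in $\sigma_k$. Counting these inner steps, the sign rule reaches error $\epsilon$ in $\epsilon^{-O(1)}$ steps. Each coupled run in (b) needs at least $\exp(\epsilon^{-c})$ steps for small $\epsilon$.

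\section{Conclusion and future work}\label{sec:concl}
For the networks studied here, representation--coefficient coupling is a provable obstruction to learning fine scales. Alternating the two levels and using second-order steps does not remove it, as long as each coefficient step is damped toward the previous one. On the periodic model problem, damping toward zero removes it, and the ordinary upper-level gradient then finds the bandwidth.

The results have limits. Theorem~\ref{thm:pin} needs the normalization in Assumption~\ref{a:norm}, and with finitely many features it controls training times only up to a power of $D$. It does not cover steps that increase the loss, nor momentum, weight decay or Adam on the coefficients. It therefore concerns the descent scheme analyzed in~\cite{falm}, and not the Adam-based runs reported there. Theorem~\ref{thm:select} treats neither boundaries nor sources consisting of one isolated high frequency. The exponents have not been optimized. It would be valuable to remove the normalization, to treat boundary value problems in Theorem~\ref{thm:select}, and to decide whether the same friction acts when every Fourier frequency is trained separately.

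\end{document}
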